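# Diameters of Sections Spanned by Random Sign Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E\subset\mathbb R^N$ be spanned by $N-m$ independent random sign vectors. We prove that if $m=o(N)$ then, uniformly over all symmetric convex bodies $K$, the diameter of $K\cap E$ has the same distribution as for a Haar distributed subspace, up to factors $1+o(1)$ in the diameter and in the codimension and an error $o(1)$ in probability. The condition $m=o(N)$ is necessary. In arbitrary codimension we obtain a low $M^*$-estimate for $E$ of the same order as for the Haar measure. We also show that one section of codimension $k<m$ and diameter $a$ forces $\operatorname{diam}(K\cap E)\le Ca\sqrt{Nm}/(m-k)$ with high probability, provided that $m-k$ is large compared with $\log 2m$.

## 0 Introduction

Most of what is known about large sections of convex bodies has been proved for subspaces distributed according to the Haar measure. A basic discrete alternative is a subspace generated by vertices of the cube. Let $\xi^1,\xi^2,\dots$ be independent and uniformly distributed on $\{-1,1\}^N$, and put
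$$E_m=\operatorname{span}(\xi^1,\dots,\xi^{N-m}).$$
Let $F_m$ be a Haar distributed subspace of codimension $m$. The subspace $F_m$ is the kernel of $m$ independent Gaussian forms. No such description is available for $E_m$, and the known estimates for it deteriorate quickly as $m/N$ decreases.

The most studied example is the octahedron. Its sections by $E_m$ were shown to be isomorphically Euclidean in [LPRTV], with a constant exponential in $N/m$. Polynomial bounds followed in [AFMS] and [R].

General bodies were considered by Litvak, Pajor and Tomczak-Jaegermann [LPT] (see also [GMT], [V] for the Haar measure). Suppose that a symmetric convex body $K$ has a $k$-codimensional section of diameter $a$, and let $\mu=m/k>1$. They proved that, with probability at least $1-2e^{-m/2}$,
$$\operatorname{diam}(K\cap F_m)\le a\big(C\sqrt{N/m}\big)^{\mu/(\mu-1)}.\tag{0.1}$$
For $E_m$ they obtained the bound $C^{N/m}a$ when $\mu$ exceeds a large constant, and the low $M^*$-estimate $C^{N/m}M^*(K)$. Both require $m$ to be at least of order $N/\log N$. They asked whether $\mu$ can be taken close to 1 for random signs.

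Behind this question is a more general one: can the diameter of a section of some convex body distinguish $E_m$ from $F_m$? We show that it cannot when $m=o(N)$. Our main result, Theorem 3.3, is the following.

*For every $0<\varepsilon<1/2$ there is $\delta>0$ with the following property. Let $1\le m\le\delta N$ and $s=\lfloor\varepsilon m\rfloor$. Then for every symmetric convex body $K\subset\mathbb R^N$ and every $t>0$,*
$$\mathbb P\{\operatorname{diam}(K\cap E_m)\ge t\}\le\mathbb P\{\operatorname{diam}(K\cap F_{m-s})\ge(1-\varepsilon)t\}+\varepsilon e^{-c\varepsilon^2m},$$
*and the same inequality holds with $E$ and $F$ interchanged.*

No assumption is made on the position of $K$. Thus upper and lower bounds for Haar sections of codimension $o(N)$, for instance those of [G2] and [GLTV], pass to spans of sign vectors with only the losses displayed above. For fixed $m$ one can take $\varepsilon<1/m$, so that $s=0$ and the two models have the same limit laws. The statement fails for $m$ proportional to $N$, and it also fails for kernels of sign matrices.

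Earlier universality theorems concern other models or particular statistics. Oymak and Tropp [OT] located the threshold at which the kernel of a matrix with independent entries misses a convex cone, in proportional dimensions. Tao and Vu [TV] treated the smallest singular value. Nguyen and Vu [NV] treated marginals of the normal vector to $E_1$.

The paper is organized as follows. In Section 1 we show that the normalized projection along $E_d$ almost preserves the mean width of any fixed set, with an error that tends to 0 as $d\to\infty$, independently of $N$. This is our main tool, and it yields the low $M^*$-estimate with $C\sqrt{N/m}$ in place of $C^{N/m}$. In Section 2 we replace the last sign vectors by Gaussian ones. Section 3 contains the proof of the main result. In Section 4 we answer the question on $\mu$ for spans in every codimension, with the bound $C\frac{\mu}{\mu-1}\sqrt{N/m}\,a$ whenever $m-k\ge C\log 2m$. For the Haar measure, a bound of this form containing an additional projection constant appears in [GLTV].

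We end with notation and standard facts. The letters $c,C$ denote positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $B_2^N$ for its unit ball, $\gamma$ for a standard Gaussian variable, and $g$ for a standard Gaussian vector. Gaussian matrices have independent $N(0,1)$ entries. For a bounded set $T$ put
$$h_T(y)=\sup_{x\in T}\langle x,y\rangle,\qquad w(T)=\mathbb Eh_T(g),\qquad R(T)=\sup_{x\in T}|x|.$$
Thus $w(K)$ is of order $\sqrt N M^*(K)$, and $\operatorname{diam}K=2R(K)$ for symmetric $K$.

Let $G$ be an $m\times N$ Gaussian matrix and $u>0$. Gordon's inequalities ([G1], [G2]) and Gaussian concentration give the following estimates, each with probability at least $1-2e^{-u^2/2}$:
$$|h_{GT}(y)-w(T)|\le R(T)(\sqrt m+u)\quad\text{for all }y\in S^{m-1},\tag{0.2}$$
$$\inf_{x\in T}|Gx|\ge\sqrt{m-1}-w(T)-u\quad\text{if }T\subset S^{N-1}.\tag{0.3}$$
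By the majorizing measure theorem [T1], $T$ has an increasing sequence of partitions $\mathcal A_n$, with $|\mathcal A_n|\le2^{2^n}$, whose cells $A_n(x)\ni x$ satisfy
$$\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(x)\le Cw(T)\quad\text{for all }x\in T.\tag{0.4}$$

## 1 Results on mean width

We first study the effect of a single sign vector $\xi=(\xi_i)$. Let $V\subset\mathbb R^N$ be a subspace of dimension $d\ge2$, and let $P$ be the orthogonal projection onto $V$. Put $u=P\xi/|P\xi|$. If $P\xi=0$, let $u$ be a unit vector of $V$ chosen by a fixed rule. Set $U=\sqrt d\,u$ and $\rho=|P\xi|/\sqrt d$, so that $P\xi=\rho U$.

A direct computation and the Hanson–Wright inequality give
$$\mathbb E(\rho-1)^2\le\mathbb E(\rho^2-1)^2\le2/d,\qquad\mathbb P\{\rho\le1/2\}\le2e^{-cd}.\tag{1.1}$$
Let $y\in V$ be a unit vector. Then $|\langle U,y\rangle|\le\sqrt d$ always, and $|\langle U,y\rangle|\le2|\langle\xi,y\rangle|$ when $\rho>1/2$. Hence
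$$\|\langle U,y\rangle\|_{L_p}\le C\sqrt p,\qquad p\ge1.\tag{1.2}$$

**Lemma 1.1** *Let $\psi:\mathbb R\to[0,1]$ be 2-Lipschitz, let $a,y\in V$ be orthogonal unit vectors, and let $0<h\le1$. Then*
$$\big|\mathbb E\,\psi(\langle U,a\rangle)\langle U,y\rangle^2-\mathbb E\psi(\gamma)\big|\le C\big(d^{-1/2}+h+h^{-2}\|a\|_\infty\big).$$

**Proof:** Replacing $U$ by $\xi$ changes the integrand by at most
$$\big(|\rho^2-1|+2|\rho-1||\langle U,a\rangle|\big)\langle U,y\rangle^2.$$
By (1.1) and (1.2), this has expectation at most $C/\sqrt d$. At a further cost $Ch$ we replace $\psi$ by a mollification $\phi$ with $|\phi''|,|\phi'''|\le Ch^{-2}$.

Let $S=\langle\xi,a\rangle$. For $i\ne j$, let $S_{ij}$ be obtained from $S$ by replacing $\xi_i,\xi_j$ with independent variables uniform on $[-1,1]$. Then
$$\mathbb E\,\phi(S)\xi_i\xi_j=a_ia_j\,\mathbb E\phi''(S_{ij})=a_ia_j\big(\mathbb E\phi''(S)+O(h^{-2}\|a\|_\infty)\big).$$
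We have $\sum_i|a_iy_i|\le1$ and, by orthogonality, $|\sum_{i\ne j}a_iy_ia_jy_j|=\sum_ia_i^2y_i^2\le\|a\|_\infty^2$. Consequently
$$\mathbb E\phi(S)\langle\xi,y\rangle^2=\mathbb E\phi(S)+O(h^{-2}\|a\|_\infty).$$
Finally, Lindeberg's replacement gives $|\mathbb E\phi(S)-\mathbb E\phi(\gamma)|\le Ch^{-2}\sum|a_i|^3\le Ch^{-2}\|a\|_\infty$. $\square$

The lemma requires nothing of the coordinates of $y$. This is what makes the next proposition uniform in $T$.

**Proposition 1.2** *Let $T\subset V$ be bounded, with $w(T)>0$, and let $\omega=1-w(P_{u^\perp}T)/w(T)$. Then $0\le\omega\le1$, $\|\omega\|_{L_p}\le Cp/d$ for $p\ge1$, and*
$$\Big|\mathbb E\omega-\frac1{2d}\Big|\le Cd^{-8/7}.$$

**Proof:** By taking the convex hull, approximating and translating, we may assume that $T$ is a convex body in $V$, that $0\in T$, and that $f=h_T$ is smooth on $V\setminus\{0\}$. In this proof $g$ is standard Gaussian in $V$. The Hessian $H(g)=\nabla^2f(g)$ is positive semidefinite, and $H(g)g=0$ by homogeneity.

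For every Lipschitz function $e$, Gaussian integration by parts and Euler's identity give
$$\mathbb E\,e(g)\operatorname{tr}H(g)=\mathbb E\,e(g)f(g)-\mathbb E\langle\nabla e(g),\nabla f(g)\rangle.\tag{1.3}$$
The origin contributes nothing, since $\nabla f$ is bounded and $d\ge2$. In particular, $\mathbb E\operatorname{tr}H(g)=w(T)$.

Put $\psi(s)=\int_0^\infty re^{-r|s|-r^2/2}\,dr$. This function is 2-Lipschitz and takes values in $[0,1]$. For smooth convex $\varphi$, Taylor's formula gives
$$\mathbb E\varphi(\gamma)-\varphi(0)=\int_{\mathbb R}\varphi''(s)\,\mathbb E(\gamma-|s|)_+\,ds=\mathbb E\,\psi(\gamma)\varphi''(\gamma).$$
The choice $\varphi(s)=s^2$ shows that $\mathbb E\psi(\gamma)=1/2$. Applying the identity to $f$ on lines parallel to $u$, we obtain
$$\omega\,w(T)=\mathbb E_g\,\psi(\langle g,u\rangle)\langle H(g)u,u\rangle.\tag{1.4}$$
Thus $0\le d\omega\le\langle\bar HU,U\rangle$, where $\bar H=\mathbb EH(g)/w(T)$ is positive semidefinite with trace 1. The moment bound follows from (1.2).

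To compute the mean, fix $g\neq0$ and set $a=g/|g|$ and $\tau=\big||g|/\sqrt d-1\big|$. Then
$$|\langle g,u\rangle-\langle U,a\rangle|=\tau|\langle U,a\rangle|,\qquad\|a\|_\infty\le\|g\|_\infty/\sqrt d+\tau.$$
By Lemma 1.1 with $h=d^{-1/7}$, every unit $y\in V$ orthogonal to $g$ satisfies
$$\Big|d\,\mathbb E_\xi\psi(\langle g,u\rangle)\langle u,y\rangle^2-\frac12\Big|\le Ce(g),\qquad e(g):=d^{-1/7}+d^{2/7}\Big(\frac{\|g\|_\infty}{\sqrt d}+\tau\Big).$$
Apply this to the eigenvectors of $H(g)$ with nonzero eigenvalues, which are orthogonal to $g$. By (1.4),
$$|d\,\mathbb E\omega-1/2|\,w(T)\le C\,\mathbb E\,e(g)\operatorname{tr}H(g).$$

The coordinates of $g$ in $\mathbb R^N$ have variances at most 1 which sum to $d$. Hence $\mathbb E\|g\|_\infty^{14}\le Cd$ and $\|e\|_{L_2}\le Cd^{-1/7}$. Moreover, $|\nabla e|\le2d^{-3/14}$, $|\nabla f|\le R(T)\le\sqrt{2\pi}\,w(T)$, and $\|f\|_{L_2}\le w(T)+R(T)$. Therefore the right side of (1.3) is at most $Cd^{-1/7}w(T)$. $\square$

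We now expose the sign vectors one at a time. Letwin and Polavarapu [LP] used this procedure to show that the expected projection onto the normal of a random hyperplane is comparable to $I/N$.

Let $V_N=\mathbb R^N$. Given $V_d$, define $u$ as above from $V=V_d$ and $\xi=\xi^{N-d+1}$, and put $V_{d-1}=V_d\cap u^\perp$. Let $P_d$ be the orthogonal projection onto $V_d$, and set
$$Q_d=\sqrt{N/d}\;P_d.$$
Then $Q_d$ depends only on $\xi^1,\dots,\xi^{N-d}$ and vanishes on $E_d$. By (1.1),
$$\mathbb P\{E_d=V_d^\perp\}\ge1-Ce^{-cd}.\tag{1.5}$$

**Theorem 1.3** *Let $1\le d\le N$ and let $T\subset\mathbb R^N$ be bounded. For $Cd^{-1/7}\le t\le1$,*
$$\mathbb P\{|w(Q_dT)-w(T)|>t\,w(T)\}\le Ce^{-ct^2d}.$$
*Moreover, $\|\,|Q_dx|\,\|_{L_p}\le C(1+\sqrt{p/d})\,|x|$ for all $x\in\mathbb R^N$ and $p\ge1$.*

**Proof:** Assume $w(T)>0$, and write $w(P_{j-1}T)=(1-\omega_j)w(P_jT)$. If $w(P_jT)=0$, take $\omega_j=1/(2j)$. Put
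$$Y_j=\log\big(1-\min(\omega_j,\tfrac12)\big)+\tfrac12\log\frac j{j-1},\qquad Y=\sum_{j=d+1}^NY_j.$$
The first logarithm differs from $-\omega_j$ by at most $2\omega_j^2$. So Proposition 1.2 gives, conditionally on $\xi^1,\dots,\xi^{N-j}$, that $\|Y_j\|_{L_p}\le Cp/j$ and $|\mathbb EY_j|\le Cj^{-8/7}$. For $|\lambda|\le cj$, the conditional expectation of $e^{\lambda Y_j}$ is therefore at most $\exp(C|\lambda|j^{-8/7}+C\lambda^2j^{-2})$. Multiplying these bounds,
$$\mathbb Ee^{\lambda Y}\le\exp\big(C|\lambda|d^{-1/7}+C\lambda^2/d\big),\qquad|\lambda|\le cd.\tag{1.6}$$
We have $w(Q_dT)\le e^Yw(T)$, with equality unless some $\omega_j>1/2$. The latter event has probability at most $Ce^{-cd}$. Markov's inequality with $\lambda=\pm ctd$ proves the first assertion.

For $T=\{0,x\}$ the width is $|x|/\sqrt{2\pi}$, so (1.6) proves the second assertion for $p\le cd$. For larger $p$, use $|P_dx|\le|P_{d'}x|$ with $d'=\min(N,\lceil p/c\rceil)$, and note that $Q_N=I$. $\square$

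The passage from single vectors to sets is a standard chaining argument (cf. [KM]).

**Corollary 1.4** *Let $1\le d\le N$ and let $T\subset\mathbb R^N$ be bounded.*

*(i) With probability at least $1-e^{-d}$, we have $R(Q_dT)\le C(R(T)+w(T)/\sqrt d)$.*

*(ii) For $Cd^{-1/7}\le t\le1$, with probability at least $1-Ce^{-ct^2d}$,*
$$\big||Q_dx|-|x|\big|\le t|x|+\frac{Cw(T)}{t\sqrt d}\quad\text{for all }x\in T.$$

*(iii) With probability at least $1-Ce^{-cd}$, we have $|x|\le2|Q_dx|+Cw(T)/\sqrt d$ for all $x\in T$. In particular, $T\cap E_d\subset(Cw(T)/\sqrt d)\,B_2^N$.*

**Proof:** (i) Choose a point in each cell in (0.4), and let $\pi_nx$ be the point chosen in $A_n(x)$. Let $d\le2^{n_0}<2d$. For $n\ge n_0$ and fixed $z$, Theorem 1.3 gives $|Q_dz|\le C2^{n/2}|z|/\sqrt d$ outside an event of probability $\exp(-4\cdot2^n)$. Apply this to the points $\pi_{n_0}x$ and, for each $n\ge n_0$, to the at most $2^{2^{n+1}}$ differences $\pi_{n+1}x-\pi_nx$. Then sum over $n$, using (0.4).

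(ii) Let $\theta=C_1w(T)/(t\sqrt d)$. By Sudakov's inequality, $T$ has a $\theta$-net of cardinality at most $\exp(Ct^2d/C_1^2)$. For large $C_1$, Theorem 1.3 and a union bound give $\big||Q_dz|-|z|\big|\le t|z|$ on the net. It remains to apply (i) to $(T-T)\cap\theta B_2^N$.

(iii) Take $t=1/2$ in (ii). For bounded $d$ the statement is void. $\square$

## 2 Gaussian approximation

In this section we project the last sign vectors onto $V_d$, where $d\ll N$, and compare them with Gaussian vectors. This reduction is modelled on [TV]. We need an approximation in the operator norm which remains valid when $d$ is a small proportion of $N$.

Call a $d$-dimensional subspace $V\subset\mathbb R^N$ *$\kappa$-spread* if $\sum_{i\in I}x_i^2\le\kappa^2|x|^2$ whenever $x\in V$ and $|I|\le d$. The unit vectors with at most $d$ nonzero coordinates form a set of width at most $C\sqrt{d\log(eN/d)}$. Applying Corollary 1.4(i) to this set shows that, with probability at least $1-e^{-d}$,
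$$V_d\ \text{ is $\kappa$-spread, where }\ \kappa=C\sqrt{(d/N)\log(eN/d)}.\tag{2.1}$$

The next proof uses transport along the Ornstein–Uhlenbeck flow. This method comes from [OV], and Bonis [B] applied it to central limit theorems.

**Proposition 2.1** *Let $V$ be $d$-dimensional and $\kappa$-spread, $0<\kappa\le1$, and let $n\le d$. Let $\mathbf X:\mathbb R^n\to V$ have as columns the projections onto $V$ of independent sign vectors. Then $\mathbf X$ can be coupled with a standard Gaussian operator $\mathbf Y:\mathbb R^n\to V$ so that*
$$\mathbb P\{\|\mathbf X-\mathbf Y\|>C\sqrt{\kappa d}\}\le e^{-d}.$$

**Proof:** Consider one column $X=P\xi=\sum\xi_iv_i$, where $v_i=Pe_i$. Note that $|v_i|\le\kappa$ and $\sum|v_i|^2=d$. Let $Z=(Z_i)_{i\le N}$ be an independent standard Gaussian vector in $V$. For $\theta_0:=\sqrt\kappa\le\theta\le\pi/2$ put
$$X_\theta=X\cos\theta+Z\sin\theta,\qquad b_\theta(y)=\mathbb E(\dot X_\theta\mid X_\theta=y)=\frac{y\cos\theta-\mathbb E(X\mid X_\theta=y)}{\sin\theta}.$$
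The field $b_\theta$ is smooth and odd. It is uniformly Lipschitz in $y$, because the derivative of $\mathbb E(X\mid X_\theta=y)$ is $\cos\theta/\sin^2\theta$ times a conditional covariance of the bounded vector $X$. The laws of $X_\theta$ solve the continuity equation for this field. Hence the solution of
$$\dot Y_\theta=b_\theta(Y_\theta),\qquad Y_{\theta_0}=X_{\theta_0},$$
has the law of $X_\theta$ for each $\theta$. In particular, $Y=Y_{\pi/2}$ is standard Gaussian, and $X-Y$ is symmetric.

Fix a unit vector $x\in V$ and $2\le p\le2d$. Write $\beta=\cot\theta\le\kappa^{-1/2}$. By Bayes' formula, the expectation of $\xi_i$ given $X_\theta$ and $(\xi_j)_{j\ne i}$ is $\tanh h_i$, where $h_i=\beta^2|v_i|^2\xi_i+\beta Z_i$. Therefore
$$\langle b_\theta(X_\theta),x\rangle=-\sin\theta\;\mathbb E(S\mid X_\theta),\qquad S=\sum_ix_i(\tanh h_i-\beta Z_i).$$
We have $\mathbb E_ZS=\sum\alpha_ix_i\xi_i$ with deterministic $|\alpha_i|\le\beta^2\kappa^2$. Thus $\|\mathbb E_ZS\|_{L_p}\le\beta^2\kappa^2\sqrt p$.

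Next, $\nabla_ZS=-\beta\sum x_i\tanh^2(h_i)\,v_i$. The $d$ largest numbers $x_i^2$ sum to at most $\kappa^2$, and each of the others is at most $\kappa^2/d$. Consequently
$$|\nabla_ZS|^2\le\beta^2\sum_ix_i^2\min(1,h_i^2)\le\beta^2\kappa^2\Big(1+\frac1d\sum_ih_i^2\Big)\le\beta^2\kappa^2\Big(3+\frac{2\beta^2|Z|^2}d\Big).$$
Pisier's inequality [P] gives $\|S-\mathbb E_ZS\|_{L_p}\le C\sqrt p\,\|\nabla_ZS\|_{L_p}$. Since $p\le2d$, we conclude that
$$\|\langle b_\theta(X_\theta),x\rangle\|_{L_p}\le C\sqrt p\,\kappa\,(\beta+\beta^2)\sin\theta\le C\sqrt{\kappa p}.$$
Also $\|\langle X-X_{\theta_0},x\rangle\|_{L_p}\le C\theta_0\sqrt p$. Integrating in $\theta$, we obtain
$$\|\langle X-Y,x\rangle\|_{L_p}\le C\sqrt{\kappa p},\qquad2\le p\le2d.$$

Now couple the columns independently. For unit vectors $z\in\mathbb R^n$ and $x\in V$, expand the $2d$-th moment of $\langle(\mathbf X-\mathbf Y)z,x\rangle$. By symmetry only even powers contribute, so this moment is at most $\mathbb E(C\sqrt\kappa\,\gamma)^{2d}$. Markov's inequality and a union bound over two $1/4$-nets, each with at most $9^d$ points, complete the proof. $\square$

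**Theorem 2.2** *For every $0<\eta<1/10$ and $D\ge2$ there is $\delta>0$ such that the following holds whenever $1\le m\le\delta N$ and $2m\le d\le Dm$. On an extension of the probability space there are $m\times N$ random matrices $G$ and $A$, with $G$ Gaussian and independent of $Q_d$, such that*
$$E_m=\ker(AQ_d)\qquad\text{and}\qquad\|A-G\|\le\eta\sqrt m$$
*with probability at least $1-\eta^m-Ce^{-cd}$.*

**Proof:** Condition on $\xi^1,\dots,\xi^{N-d}$. If the event in (1.5) or (2.1) fails, take $A=G$ to be an independent Gaussian matrix. Otherwise, apply Proposition 2.1 in $V=V_d$ to the remaining $d-m$ vectors. Then
$$E_m=\{x:\ P_dx\in\operatorname{Im}\mathbf X\}.$$
The subspace $\operatorname{Im}\mathbf Y$ has the same law as the intersection of $V$ with the kernel of an $m\times N$ Gaussian matrix. So we can construct $G$, Gaussian under our conditioning, with $G\mathbf Y=0$.

With probability at least $1-Ce^{-cd}$, the $m$ singular values of $G|_V$ lie in $[\sqrt d/10,3\sqrt d]$. By an estimate of Chen and Dongarra (see [HMT], Proposition A.3), the smallest singular value of $\mathbf Y$ is at least $\sigma=\eta m/(e\sqrt d)$ with probability at least $1-\eta^m$. Suppose that these bounds hold and that $\|\mathbf X-\mathbf Y\|\le C\sqrt{\kappa d}$. If $\delta$ is small, then so is $\kappa$, and the smallest singular value of $\mathbf X$ is at least $\sigma/2$.

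Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}\mathbf X$, and put $A=G(I-\Pi)$. For small $\delta$,
$$\|A-G\|\le\frac2\sigma\|G(\mathbf X-\mathbf Y)\|\le C\eta^{-1}D^{3/2}\sqrt{\kappa m}\le\eta\sqrt m.$$
Hence $A|_V$ has rank $m$. It vanishes on $\operatorname{Im}\mathbf X$, which must then be its kernel. $\square$

## 3 Diameters of random sections

By Theorem 2.2, it remains to compare $GQ_d$ with $G$. It is not enough that $Q_d$ almost preserves distances, since a subset of small diameter may have large width and so affect the section. This is where Theorem 1.3 is needed for general sets.

Fix $m$. Call two real random variables $X,Y$ *$\alpha$-close* if, for all $r$,
$$\mathbb P\{X\le r\}\le\mathbb P\{Y\le r+\alpha\}+\alpha^m,$$
and the same holds with $X$ and $Y$ interchanged. Along a chain of such comparisons the parameters $\alpha$ add up. Closeness is preserved by taking positive parts.

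**Proposition 3.1** *For $L\ge1$ and $0<\eta<1$ there is $D_0$ with the following property. Let $D_0m\le d\le N$, and let $S\subset S^{N-1}$ be nonempty and compact, with $w(S)\le L\sqrt m$. Let $G$ be an $m\times N$ Gaussian matrix independent of $Q_d$. Then there is a deterministic compact set $\hat S$, with $S\subset\hat S\subset\operatorname{conv}S$ and $|x|\ge1-\eta$ on $\hat S$, such that*
$$\Delta=\min_{x\in\hat S}\frac{|Gx|}{\sqrt m}\qquad\text{and}\qquad\Delta'=\min_{x\in\hat S}\frac{|GQ_dx|}{\sqrt m}$$
*are $\eta$-close.*

**Proof:** Let $\alpha=c\eta$ with $c$ small. Let $n_0$ be the least integer with $2^{n_0}\ge m/\alpha^2$, and put
$$n_1=n_0+\lceil CL/\alpha\rceil,\qquad\theta_n=\alpha\sqrt m\,2^{-n/2}.$$
By (0.4), the cells $A\in\mathcal A_n$ with $n_0\le n\le n_1$ and $\operatorname{diam}A\le\theta_n$ cover $S$. Index them by $j\in J$. For the $j$-th cell, let $n(j)$ be its level, $x_j$ one of its points, $T_j$ its closed convex hull, and $w_j=w(T_j)$. Put $\hat S=\bigcup T_j$. Since $\theta_{n(j)}\le\alpha^2$, this set has the required geometric properties. Also $|J|\le e^{\Lambda m}$, where $\Lambda\ge1$ depends only on $L$ and $\alpha$.

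Apply (0.2) to each $T_j-x_j$ with $u=3\cdot2^{n(j)/2}$. The total probability of failure is at most $\exp(-2^{n_0})\le\alpha^m$. Outside this event, each convex set $GT_j$ is within Hausdorff distance $4\alpha\sqrt m$ of the ball $Gx_j+w_jB_2^m$. Thus $\Delta$ is $4\alpha$-close to $M_+$, where
$$M=m^{-1/2}\min_j\big(|Gx_j|-w_j\big).$$

Let $\zeta=c\alpha^2/(\Lambda+\log(1/\alpha))$, and write $Q=Q_d$. If $D_0$ is large enough then, with probability at least $1-\alpha^m$, for all $i,j\in J$,
$$R\big(Q(T_j-x_j)\big)\le C\theta_{n(j)},\qquad|w(QT_j)-w_j|\le\alpha\sqrt m,\qquad|\langle Qx_i,Qx_j\rangle-\langle x_i,x_j\rangle|\le\zeta.$$
The first bound follows from Corollary 1.4(i), once $L/\sqrt{D_0}\le\theta_{n_1}$. Here $\theta_{n_1}$ is bounded below in terms of $L$ and $\alpha$. The other two follow from Theorem 1.3, applied to $T_j$ and to $\{0,x_i\pm x_j\}$.

Fix such a $Q$ and put $x_j'=Qx_j/|Qx_j|$. With probability at least $1-\alpha^m$ we have $\max_j|G(Qx_j-x_j')|\le\alpha\sqrt m$. Repeating the argument above for the sets $QT_j$, we see that $\Delta'$ is $C\alpha$-close to $M'_+$, where
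$$M'=m^{-1/2}\min_j\big(|Gx_j'|-w_j\big).$$

To compare $M$ and $M'$, take independent standard Gaussian variables $\gamma$ and $\gamma_j$, independent of $G$. For $j\in J$ and $y\in S^{m-1}$ define
$$X_{j,y}=\langle Gx_j,y\rangle+\sqrt{2\zeta}\,\gamma_j,\qquad Y_{j,y}=\langle Gx_j',y\rangle+\sqrt{2\zeta}\,\gamma.$$
For each fixed $j$ the two processes have the same covariance. For $i\ne j$ we have $\mathbb EX_{i,y}X_{j,z}\le\mathbb EY_{i,y}Y_{j,z}$, because $|\langle x_i',x_j'\rangle-\langle x_i,x_j\rangle|\le2\zeta$. Under these conditions, Gordon's comparison theorem ([G1], Theorem 1.1) says that $\min_j\max_y(Y_{j,y}-w_j)$ stochastically dominates $\min_j\max_y(X_{j,y}-w_j)$. The same holds with $x_j$ and $x_j'$ interchanged.

With probability at least $1-\alpha^m$, all the added terms are at most $\alpha\sqrt m$ in absolute value. Hence $M$ and $M'$ are $C\alpha$-close. Averaging over $Q$ shows that $\Delta$ and $\Delta'$ are $C\alpha$-close. $\square$

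We next turn approximate intersections into exact ones. Let $T\subset B_2^N$ be convex, let $x\in T$, and let $A:\mathbb R^N\to\mathbb R^n$ be linear. For $\varrho,\lambda>0$,
$$AT\supset\varrho B_2^n\ \text{ and }\ |Ax|\le\lambda\varrho\quad\Longrightarrow\quad R(T\cap\ker A)\ge|x|-2\lambda.\tag{3.1}$$
Indeed, choose $x'\in T$ with $\lambda Ax'=-Ax$ and consider $(x+\lambda x')/(1+\lambda)$.

For the rest of this section, $0<\varepsilon<1/2$, $s=\lfloor\varepsilon m\rfloor$, and
$$p=\varepsilon\exp(-10^{-4}\varepsilon^2m).$$
We write $G'$ for the first $m-s$ rows of an $m\times N$ Gaussian matrix $G$.

**Lemma 3.2** *There is $r=r(\varepsilon)\in(0,\varepsilon/100]$ with the following property. Let $T\subset(1+r)B_2^N$ be compact, convex and symmetric. With probability at least $1-p/4$, the existence of $x\in T$ with $|x|\ge1-r$ and $|Gx|\le r\sqrt m$ implies that $G'T\supset r\sqrt m\,B_2^{m-s}$.*

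**Proof:** We may assume that $T_1=\{x\in T:|x|\ge1-r\}$ is nonempty.

First let $m\ge m_0(\varepsilon)$, with $m_0$ large, and put $u=\varepsilon\sqrt m/50$. Then $2e^{-u^2/2}\le p/4$. Suppose that $w(T)\le(1-\varepsilon/8)\sqrt m$. The set $\{x/|x|:x\in T_1\}$ lies in $T/(1-r)$, so its width is at most $(1-\varepsilon/16)\sqrt m$. By (0.3), $|Gx|>r\sqrt m$ on $T_1$, and the implication holds trivially.

Suppose instead that $w(T)>(1-\varepsilon/8)\sqrt m$. Since $\sqrt{m-s}\le(1-\varepsilon/4)\sqrt m$, estimate (0.2) gives, for all unit $y$,
$$h_{G'T}(y)\ge(\varepsilon/8-\varepsilon/50-r)\sqrt m\ge r\sqrt m.$$

Now let $m<m_0$, and let $g_1,\dots,g_m$ be the rows of $G$. Choose $x^i\in T_1$ minimizing $\sum_{l\ne i}\langle g_l,x\rangle^2$, as a measurable function of the rows other than $g_i$. If the implication fails, each of these minima is at most $r^2m$, and $h_{GT}(y)\le r\sqrt m$ for some unit vector $y$.

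Take $i$ with $|y_i|\ge m^{-1/2}$. By the symmetry of $T$, $|\langle Gx^i,y\rangle|\le r\sqrt m$, and therefore $|\langle g_i,x^i\rangle|\le2rm$. The probability that this happens for some $i$ is at most $4rm^2$. This is at most $p/4$ for all $m<m_0$ if $r$ is small. $\square$

**Theorem 3.3** *For every $0<\varepsilon<1/2$ there is $\delta>0$ such that, for $1\le m\le\delta N$, every symmetric convex body $K\subset\mathbb R^N$ and every $t>0$,*
$$\mathbb P\{R(K\cap E_m)\ge t\}\le\mathbb P\{R(K\cap F_{m-s})\ge(1-\varepsilon)t\}+p,$$
$$\mathbb P\{R(K\cap F_m)\ge t\}\le\mathbb P\{R(K\cap E_{m-s})\ge(1-\varepsilon)t\}+p,$$
*where $s=\lfloor\varepsilon m\rfloor$ and $p=\varepsilon\exp(-10^{-4}\varepsilon^2m)$.*

**Proof:** Put $b=1+\sqrt{2\log(100/\varepsilon)}$ and $L=b(1+4/\varepsilon)$. We first consider a compact symmetric convex set $T\subset B_2^N$ with $w(T)\le2L\sqrt m$ and $S=T\cap S^{N-1}\ne\emptyset$. We claim that
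$$\mathbb P\{S\cap E_m\ne\emptyset\}\le\mathbb P\{R(T\cap F_{m-s})\ge1-\varepsilon/2\}+p/2,\tag{3.2}$$
$$\mathbb P\{S\cap F_m\ne\emptyset\}\le\mathbb P\{R(T\cap E_{m-s})\ge1-\varepsilon/2\}+p/2.\tag{3.3}$$

Take $r$ from Lemma 3.2 and let $\eta=\varepsilon r/100$. Then $4\eta^{m-s}\le p/4$. Let $d=Dm$ and $Q=Q_d$, where the integer $D=D(\varepsilon)\ge2$ is so large that:

- Proposition 3.1 applies with the parameters $2L$ and $\eta$;
- the term $Ce^{-cd}$ in Theorem 2.2 is at most $\eta^m$;
- by Corollary 1.4(ii), with probability at least $1-\eta^m$,
$$\big||Qx|-|x|\big|\le\eta\quad\text{for all }x\in T.\tag{3.4}$$

Finally, take $\delta\le1/(2D)$ from Theorem 2.2 for the parameters $\eta$ and $2D$. Let $\hat S\subset T$, $\Delta$ and $\Delta'$ be as in Proposition 3.1.

To prove (3.2), use Theorem 2.2 in codimension $m$. Suppose that its conclusion and (3.4) hold. Then every $x\in S\cap E_m$ satisfies $|GQx|=|(G-A)Qx|\le2\eta\sqrt m$. Hence
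$$\mathbb P\{S\cap E_m\ne\emptyset\}\le\mathbb P\{\Delta'\le2\eta\}+3\eta^m\le\mathbb P\{\Delta\le3\eta\}+4\eta^m.$$
If $\Delta\le3\eta$ then, outside an event of probability $p/4$, Lemma 3.2 and (3.1) give
$$R(T\cap\ker G')\ge1-\eta-6\eta/r\ge1-\varepsilon/2.$$
Since $\ker G'$ has the law of $F_{m-s}$, this proves (3.2).

To prove (3.3), start from
$$\mathbb P\{S\cap F_m\ne\emptyset\}\le\mathbb P\{\Delta=0\}\le\mathbb P\{\Delta'\le\eta\}+\eta^m.$$
Condition on a $Q$ satisfying (3.4), and apply Lemma 3.2 to $QT$. Apart from an event of probability $\eta^m+p/4$, the inequality $\Delta'\le\eta$ then implies
$$G'QT\supset r\sqrt m\,B_2^{m-s},\qquad|G'Qx|\le\eta\sqrt m\ \text{ for some }x\in T\text{ with }|x|\ge1-\eta.$$
This event depends only on the pair $(G',Q)$, so we may realize the pair by Theorem 2.2 in codimension $m-s$. Apart from a further event of probability $2\eta^{m-s}$, we have $E_{m-s}=\ker AQ$ and $|(A-G')Qz|\le2\eta\sqrt m$ for all $z\in T$.

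Thus $|AQx|\le3\eta\sqrt m$. Comparing support functions, we also get $AQT\supset\frac r2\sqrt m\,B_2^{m-s}$. By (3.1),
$$R(T\cap E_{m-s})\ge1-\eta-12\eta/r\ge1-\varepsilon/2,$$
which proves (3.3).

We turn to the theorem. By scaling, assume $t=1$, and put $T=K\cap B_2^N$. We may assume that $T$ contains a unit vector $x_0$. If $w(T)\le2L\sqrt m$, the result follows from (3.2) and (3.3).

Otherwise, choose $\lambda\in(0,1)$ so that $T'=\operatorname{conv}(\{\pm x_0\}\cup\lambda T)$ has width exactly $L\sqrt m$. By (0.2), with probability at least $1-4(\varepsilon/100)^m\ge1-p/2$,
$$|Gx_0|\le b\sqrt m\qquad\text{and}\qquad GT'\supset(4b/\varepsilon)\sqrt m\,B_2^m.$$
On this event, (3.1) gives $R(T'\cap\ker G)\ge1-\varepsilon/2$. Apply (3.3) to $(1-\varepsilon/2)^{-1}T'\cap B_2^N$. We obtain $R(T'\cap E_{m-s})\ge1-\varepsilon$ with probability at least $1-p$. Since $T'\subset K$ and $\ker G\subset\ker G'$, both right sides in the theorem are at least 1. $\square$

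**Remark 1.** The restriction $m=o(N)$ cannot be weakened. Fix $0<\lambda<1$, let $\lambda N\le m<N$, and let $K=[-1,1]^N$. Then $R(K\cap E_m)=\sqrt N$ always. A point of $K$ of norm at least $(1-\varepsilon)\sqrt N$ lies within $\sqrt{2\varepsilon N}$ of a vertex. For small $\varepsilon$, a given vertex is this close to $F_{m-s}$ with probability at most $(4e\varepsilon/\lambda)^{\lambda N/4}$ (see [LPT], (3.8)). For $\varepsilon\le\varepsilon(\lambda)$ this is at most $4^{-N}$, and the first inequality of the theorem fails.

**Remark 2.** The theorem is false for kernels of sign matrices, even for $m=1$. Let $K=\{x:|x_1|/N+\sum_{i\ge2}|x_i|\le1\}$. Then $R(K\cap\xi^\perp)\le\sqrt2$ for every sign vector $\xi$. On the other hand, considering vectors supported on two coordinates gives $R(K\cap g^\perp)\ge\frac12\min(N,\max_{i\ge2}|g_i/g_1|)$, which is typically of order $\sqrt{\log N}$.

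**Remark 3.** The proof gives a very small $\delta(\varepsilon)$. We do not know whether one can take $s=0$ throughout the range $m=o(N)$.

## 4 Sections of arbitrary codimension

We now allow all $m<N$. Let $0\le k<m$ and $\ell=m-k$. Let $K$ be a symmetric convex body, normalized so that $K\cap H\subset B_2^N$ for some subspace $H$ of codimension $k$.

As in [V], we use an odd lifting. By the Hahn–Banach theorem, for each unit $y\in H$ there is $z\in H^\perp$ with $h_K(y+z)\le1$. A partition of unity gives a continuous map $f$ from the unit sphere of $H$ to $H^\perp$ with $h_K(y+f(y))\le2$. Replace $f$ by its odd part and extend it homogeneously. Then $\Phi(y+z)=z-f(y)$ defines an odd continuous map $\Phi:\mathbb R^N\to H^\perp$ such that
$$\Phi(x)=0\quad\Longrightarrow\quad h_K(x)\le2|x|.\tag{4.1}$$

Let $G$ be a $(k+1)\times N$ Gaussian matrix. By the Borsuk–Ulam theorem, $\Phi(G^*y)=0$ for some unit vector $y$, so $h_{GK}(y)\le2\|G\|$. Together with (0.2), this yields
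$$w(K\cap\varrho B_2^N)\le C(\sqrt N+\varrho\sqrt m)\quad\text{for all }\varrho>0.\tag{4.2}$$

**Lemma 4.1** *Let $\ell\ge C$, let $E$ be a subspace of codimension at least $m$, and let $W=K^\circ\cap B_2^N\cap E^\perp$. Then a random sign vector $\xi$ satisfies $\mathbb Eh_W(\xi)\ge c\sqrt\ell$.*

**Proof:** The Bednorz–Latała theorem [BL] gives $W\subset T_1+T_2$, where both $\sup_{x\in T_1}\|x\|_1$ and $w(T_2)$ are at most $C\,\mathbb Eh_W(\xi)$. Since $2W=W-W$, it follows that
$$2W\subset bB_1^N+T,\qquad w(T)\le b,\qquad b=C\max(1,\mathbb Eh_W(\xi)),$$
where $B_1^N$ is the unit ball of $\ell_1^N$ and $T$ is compact, convex and symmetric.

Let $q=\lceil100b^2\rceil$. By (0.3) applied to $4T\cap S^{N-1}$, there is a $q\times N$ matrix $A$ whose kernel contains no point of $T$ of norm at least $1/4$. We may also require that its kernel contain no nonzero vector with at most $q$ nonzero coordinates, since a Gaussian matrix has this property almost surely.

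Let $\pi$ be the nearest point map onto $T$, and let $\sigma(y)_i=\operatorname{sign}(y_i)(|y_i|-q^{-1/2})_+$. Suppose that $2q<\ell$. By the Borsuk–Ulam theorem, the odd continuous map
$$x\mapsto\big(\Phi(x),\ A\pi(x),\ A\sigma(x-\pi(x))\big)$$
vanishes at some unit vector $x\in E^\perp$. Then $x\in2W$ by (4.1), and $|\pi(x)|\le1/4$.

The vector $y=x-\pi(x)$ has norm at most 1, so $\sigma(y)$ has at most $q$ nonzero coordinates. Hence $\sigma(y)=0$, that is, $\|y\|_\infty\le q^{-1/2}$. Also $h_T(y)=\langle\pi(x),y\rangle\le1/4$. We reach the contradiction
$$3/4\le\langle x,y\rangle\le b\|y\|_\infty+h_T(y)\le1/10+1/4.$$
Thus $\ell\le2q$, which proves the lemma. $\square$

We combine the lemma with the removal of blocks of columns, a device used in [RV] for the smallest singular value.

**Theorem 4.2** *Let $0\le k<m<N$. Suppose that a symmetric convex body $K\subset\mathbb R^N$ has a section of codimension $k$ and diameter at most $a$. Then*
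$$\operatorname{diam}(K\cap E_m)\le Ca\,\frac{\sqrt{Nm}}{m-k}$$
*with probability at least $1-C\frac m{m-k}\,e^{-c(m-k)}$.*

**Proof:** Normalize $K$ as above. We may assume that $\ell$ exceeds a large constant. Let $\Gamma$ be the matrix with columns $\xi^1,\dots,\xi^{N-m}$.

Fix a set $J$ of at most $c_1\ell$ column indices, and condition on the other columns. Let $W$ be the set from Lemma 4.1, with $E$ the span of those other columns. For $z\in\mathbb R^J$ put
$$\nu(z)=h_W(\Gamma_Jz),\qquad\bar\nu(z)=\mathbb E\nu(z).$$
The coordinates of $\Gamma_Jz$ are independent and symmetric, with mean absolute value at least $c|z|$. Jensen's inequality and Lemma 4.1 give $\bar\nu(z)\ge c\sqrt\ell\,|z|$.

As a function of $\Gamma_J$, the quantity $\nu(z)$ is convex and $|z|$-Lipschitz. By Talagrand's concentration inequality [T2], $|\nu(z)-\bar\nu(z)|\le\bar\nu(z)/4$ with probability at least $1-Ce^{-c\ell}$. Apply this on a $1/4$-net of the unit sphere of the norm $\bar\nu$, with at most $9^{|J|}$ points. For small $c_1$ we obtain $\nu\ge\bar\nu/3$ on $\mathbb R^J$, with probability at least $1-Ce^{-c\ell}$.

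If $\Gamma z\in K$, then $\nu(z_J)=h_W(\Gamma z)\le1$. On the event just described, therefore,
$$\Gamma z\in K\quad\Longrightarrow\quad|z_J|\le C/\sqrt\ell.\tag{4.3}$$

Let $d=\min(N,C_0m)$, where $C_0$ is a large integer, and let $I$ index the last $d-m$ columns. Split $I$ into at most $Cm/\ell$ blocks as above. By (4.3), with the required probability, $|z_I|\le C\sqrt m/\ell$ whenever $\Gamma z\in K$.

Since $P_d$ is independent of $\Gamma_I$, the usual net argument gives $\|P_d\Gamma_I\|\le C\sqrt d$ with probability at least $1-e^{-d}$. Also $P_d\Gamma z=P_d\Gamma_Iz_I$. Hence
$$|Q_dx|\le\varrho_0:=C\sqrt{Nm}/\ell\quad\text{for all }x\in K\cap E_m.$$
If $d=N$, the proof is complete.

Otherwise put $\varrho=4\varrho_0+\sqrt{N/m}$, and apply Corollary 1.4(iii) and (4.2) to $K\cap\varrho B_2^N$. If $C_0$ is large enough then, with probability at least $1-Ce^{-cd}$, every $x\in K\cap E_m$ with $|x|\le\varrho$ satisfies
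$$|x|\le2\varrho_0+\tfrac14\big(\sqrt{N/m}+\varrho\big)\le\tfrac34\varrho.$$
By convexity, $R(K\cap E_m)<\varrho\le C\sqrt{Nm}/\ell$. $\square$

It follows that, up to a constant factor, the comparison in Theorem 3.3 holds in every codimension.

**Corollary 4.3** *For every $0<\varepsilon<1/2$ there is $C_\varepsilon$ such that the following holds for all $1\le m<N$, with $s=\lfloor\varepsilon m\rfloor$. For every symmetric convex body $K\subset\mathbb R^N$ and every $t>0$,*
$$\mathbb P\{R(K\cap E_m)\ge C_\varepsilon t\}\le\mathbb P\{R(K\cap F_{m-s})\ge t\}+C_\varepsilon e^{-c\varepsilon^2m},$$
*and the same inequality holds with $E$ and $F$ interchanged.*

**Proof:** By Theorem 3.3 we may assume that $m>\delta(\varepsilon)N$. By increasing $C_\varepsilon$ we may assume that $s\ge1$. Let $a$ be the least radius of a section of $K$ of codimension $m-s$.

If $t\le a$, the probability on the right is at least $1-Ce^{-cm}$ in both inequalities, by (1.5). If $t>a$, the probability on the left is at most $C_\varepsilon e^{-c\varepsilon m}$. This follows from Theorem 4.2 for $E_m$ and from (0.1) for $F_m$. $\square$
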